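# LOWER BOUNDS FOR THE DERIVATIVE-FREE RMIL CONJUGATE GRADIENT METHOD WITH ARBITRARY STEPLENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Ni combined the Rivaie–Mustafa–Ismail–Leong (RMIL) direction with a nonmonotone line search for systems of equations. We bound what any line search can achieve along this direction. For a linear system whose matrix is within $1/250$ of a skew-symmetric orthogonal matrix, we determine exactly when some sequence of real steplengths gives convergence. In every even dimension $n\ge4$, this yields an open set of systems, with condition number below $1.01$, on which all steplengths fail from almost every initial point. For strongly monotone Lipschitz equations with condition number $\kappa\ge10$, the best steplengths need $(2\kappa^2+O(1))\ln(1/\varepsilon)$ iterations in the worst case, up to rounding, to reduce the residual by a factor $\varepsilon$. Finally, in a family joining the Polak–Ribière–Polyak and RMIL directions, we find the exact threshold below which suitable real steplengths solve every nonsingular linear system.

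2020 *Mathematics subject classification*: primary 90C56; secondary 65H10, 65F10.

*Keywords and phrases*: nonlinear systems of equations, conjugate gradient method, line search, lower bound, residual polynomial.

## 1. Introduction

We study derivative-free methods for the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$. For large $n$, it is attractive to build the search direction from the residuals $F_k=F(x_k)$ and to rely on a line search for convergence.

La Cruz *et al.* [7] did this with the directions $\pm F_k$, and Cheng and Li [1] introduced an averaged acceptance test. Fang and Ni [4] used the RMIL conjugate gradient direction of Rivaie *et al.* [8] in a method called DF-RMIL. Assuming that a level set is bounded and that $F$ is Lipschitz near it, they proved [4, Theorem 3.5] that

$$\liminf_{k\to\infty}\|F_k\|=0\quad\text{or}\quad F(x^*)^TJ(x^*)F(x^*)=0\ \text{ at every limit point }x^*. \tag{1.2}$$

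Grapiglia and Chorobura [6] gave upper complexity bounds for a class of line-search methods that includes the one in [1].

The closest negative results concern linear recurrences. The iteration $x_{k+1}=x_k-s_kF_k$ fails on skew-symmetric systems for all real $s_k$. It also needs of order $\kappa^2\ln(1/\varepsilon)$ steps on strongly monotone systems (see Shugart and Altschuler [10, Sections 1.5 and 2.2]). Gidel *et al.* [5] and Zhang and Yu [14] proved nonconvergence of simultaneous updates with constant momentum on bilinear games. On the other hand, negative momentum improves the local dependence on $\kappa$ to $\kappa^{3/2}$ in minimax problems [13]. These results do not decide what happens for RMIL, whose coefficient depends nonlinearly on the iterates, is unbounded and takes both signs.

We ask whether a better line search could remove the second alternative in (1.2), or accelerate DF-RMIL. We allow all real steplengths, even ones chosen with full knowledge of $F$, together with restarts and damping of the coefficient. We prove the following results.

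(i) Near a skew-symmetric orthogonal matrix, some steplengths solve a linear system if and only if one of the flows $\dot x=\pm F(x)$ solves it from the same initial point. So the second alternative in (1.2) is unavoidable on an open set of well-conditioned problems.

(ii) For strongly monotone Lipschitz equations with $\kappa\ge10$, the optimal worst-case contraction factor for $\|F_k\|^2$ lies between $1-\kappa^{-2}-10\kappa^{-4}$ and $1-\kappa^{-2}$.

(iii) Replace the RMIL denominator $\|d_k\|^2$ by $\|d_k\|^q\|F_k\|^{2-q}$, where $0\le q\le2$. Then suitable steplengths solve every nonsingular linear system if and only if $q<1$.

We know of no earlier results of this kind for RMIL. They concern steps along the search direction, and do not cover variants with an added projection step or a preconditioner. The main tool is a disc on which no RMIL residual polynomial can vanish. To obtain it, we adapt the classical idea of invariant value regions for continued fractions [12].

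Section 2 describes the iteration, Section 3 proves (i) and (ii), and Section 4 proves (iii). Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

## 2. Algorithm

We first recall the line search of [4]. Let $f=\frac12\|F\|^2$, $\gamma>0$ and $0<\rho<1$, and let $\{\eta_k\}$ be positive with finite sum $\eta$. Starting from any $\alpha\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, the search tries $s=\alpha$ and then $s=-\alpha$. It multiplies $\alpha$ by $\rho$ until one of these satisfies

$$f(x_k+sd_k)\le C_k+\eta_k-\gamma s^2f(x_k). \tag{2.1}$$

Here $C_0=f(x_0)$ and $C_{k+1}=\ell_k(C_k+\eta_k)+(1-\ell_k)f(x_{k+1})$, with $0\le\ell_k\le\ell_{\max}<1$. The following scheme removes every restriction on the steplength.

**ALGORITHM 2.1.**

*Step 0. Initialisation.* Fix $q\in[0,2]$ and $x_0\in\mathbb R^n$. Set $d_0=-F_0$ and $k=0$.

*Step 1. Steplength.* Choose any $s_k\in\mathbb R$ and set $x_{k+1}=x_k+s_kd_k$.

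*Step 2. Direction.* Choose any $\omega_k\in[0,1]$ and set

$$d_{k+1}=-F_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\omega_k\frac{F_{k+1}^T(F_{k+1}-F_k)}{\|d_k\|^q\|F_k\|^{2-q}}, \tag{2.2}$$

with $\beta_{k+1}=0$ if $d_k=0$ or $F_k=0$. Increase $k$ by one and return to step 1.

**REMARK 2.2.** We call any resulting sequence a *run*, and an *RMIL run* if $q=2$. DF-RMIL generates RMIL runs with $\omega_k=1$. Other values of $\omega_k$ cover restarts and truncations such as that of Dai [2]. The case $q=0$ is the Polak–Ribière–Polyak (PRP) direction. A zero steplength also restarts the iteration.

If $F(x)=Ax-b$, then $F_k=p_k(A)F_0$ and $d_k=-\pi_k(A)F_0$. The real polynomials $p_k$ and $\pi_k$ are given by

$$p_0=\pi_0=1,\qquad p_{k+1}=p_k-s_kz\pi_k,\qquad \pi_{k+1}=p_{k+1}+\beta_{k+1}\pi_k. \tag{2.3}$$

We need two elementary lemmas to analyse this recurrence.

**LEMMA 2.3.** *Let $\sigma,t\in\mathbb R$ and $R=\sqrt{1+\sigma^2}$. Then*

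$$-\frac18\le-\frac{R-1}{2R^2}\le\frac{t(t-\sigma)}{(1+\sigma^2)(1+t^2)}\le1\qquad\text{and}\qquad\frac{|t-\sigma|}{(1+\sigma^2)(1+t^2)}\le1.$$

**PROOF.** For $t=\tan\phi$,

$$\frac{t(t-\sigma)}{1+t^2}=\frac{1-\cos2\phi-\sigma\sin2\phi}{2}\in\Big[\frac{1-R}2,\frac{1+R}2\Big].$$

Now use $(R-2)^2\ge0$, $R\ge1$ and $(t-\sigma)^2\le(1+\sigma^2)(1+t^2)$. □

For real $\phi$, define

$$M_\phi(w)=\frac{w\cos\phi-\sin\phi}{\cos\phi+w\sin\phi}.$$

These maps fix $i$ and satisfy $M_\phi\circ M_\psi=M_{\phi+\psi}$. Direct calculation gives

$$\frac{w}{1+tw}=\frac{t+M_\phi(w)}{1+t^2}\qquad\text{for }t=\tan\phi. \tag{2.4}$$

**LEMMA 2.4.** *If $|w-i|<1$, then*

$$|M_\phi(w)-i|\le\frac{|w-i|}{1-|w-i|}. \tag{2.5}$$

*If $|w-i|\le3/250$, then*

$$|M_\phi(w)-w|\le\tfrac1{40}|\sin\phi|, \tag{2.6}$$

$$\big|\ln|\cos\phi+w\sin\phi|-(\operatorname{Re}w)\sin\phi\cos\phi\big|\le\tfrac1{80}\sin^2\phi. \tag{2.7}$$

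**PROOF.** Write $\cos\phi+w\sin\phi=e^{i\phi}(1+\zeta)$, where $\zeta=(w-i)e^{-i\phi}\sin\phi$. The modulus of this number is at least $1-|w-i|$. Thus (2.5) and (2.6) follow from

$$M_\phi(w)-i=\frac{e^{-i\phi}(w-i)}{\cos\phi+w\sin\phi},\qquad M_\phi(w)-w=-\frac{(w-i)(w+i)\sin\phi}{\cos\phi+w\sin\phi}.$$

Also, $\operatorname{Re}\zeta=(\operatorname{Re}w)\sin\phi\cos\phi+\operatorname{Im}(w-i)\sin^2\phi$, and $\big|\ln|1+\zeta|-\operatorname{Re}\zeta\big|\le|\zeta|^2$ for $|\zeta|\le\frac12$. Since $3/250+(3/250)^2<1/80$, we obtain (2.7). □

## 3. Convergence analysis

We begin with the following class of problems. The matrix $A$ need not be normal.

**ASSUMPTION 3.1.** We have $F(x)=Ax-b$ and $F_0\ne0$. There is a real matrix $S$ with

$$S^T=-S,\qquad S^2=-I,\qquad \|A-S\|\le\delta:=1/250.$$

Since $S$ is normal, every eigenvalue of $A$ is within $\delta$ of $i$ or $-i$. Put $r=1/15$ and $\Delta=\{z\in\mathbb C:|z-i|\le r\}$.

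**LEMMA 3.2.** *Suppose that Assumption 3.1 holds. For every RMIL run, no $p_k$ has a zero in $\Delta$. Moreover, there are real rational functions $g_k$ and real numbers $\sigma_k,t_k,\theta_k$, with $g_0(z)=z$ and $\sigma_0=0$, such that on $\Delta$*

$$|g_k(z)-i|\le3|z-i|,\qquad \frac{p_{k+1}}{p_k}=\frac{1+t_kg_k}{1+\sigma_kg_k}, \tag{3.1}$$

$$|\theta_k|\le\tfrac35,\qquad\sigma_{k+1}=\theta_kt_k,\qquad M_{\psi_{k+1}}(g_{k+1})=(1-\theta_k)z+\theta_kM_{\phi_k}(g_k), \tag{3.2}$$

*where $\psi_k=\arctan\sigma_k$ and $\phi_k=\arctan t_k$.*

**PROOF.** We show by induction that $p_k$ has no zero in $\Delta$ and that

$$\frac{z\pi_k}{p_k}=P_k(\sigma_k+G_k),\qquad P_k\ge\tfrac34,\qquad |G_k(z)-i|\le\tfrac52|z-i|\ \text{ on }\Delta, \tag{3.3}$$

where $P_k,\sigma_k$ are real numbers and $G_k$ is a real rational function. For $k=0$, take $P_0=1$, $\sigma_0=0$ and $G_0=z$.

Assume the assertion for $k$. Since $5r/2=1/6$, (2.5) gives

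$$|M_\phi(G_k(z))-i|\le3|z-i|\qquad\text{for all }\phi\in\mathbb R,\ z\in\Delta. \tag{3.4}$$

Define

$$g_k=M_{-\psi_k}(G_k),\qquad u=\frac{p_k}{1+\sigma_kg_k},\qquad Y=\frac1{P_k(1+\sigma_k^2)},\qquad t_k=\sigma_k-\frac{s_k}{Y}.$$

By (3.4), $g_k$ takes no real value on $\Delta$. So $1+tg_k$ has no zero there for any real $t$. From (2.3), (2.4) and (3.3),

$$p_k=(1+\sigma_kg_k)u,\qquad z\pi_k=g_ku/Y,\qquad p_{k+1}=(1+t_kg_k)u. \tag{3.5}$$

This proves (3.1) and shows that $p_{k+1}$ has no zero in $\Delta$.

Next we estimate $\beta_{k+1}$. The functions $u$ and $g_k$ have neither zeros nor poles in $\Delta$ or its complex conjugate. Hence $U=u(A)F_0$ and $V=g_k(A)U$ are nonzero real vectors. By (3.5),

$$F_k=U+\sigma_kV,\qquad F_{k+1}=U+t_kV,\qquad d_k=-A^{-1}V/Y. \tag{3.6}$$

The function $\chi(z)=g_k(z)-z$ vanishes at $\pm i$, so $\chi(S)=0$. On the two circles $|z\mp i|=r$,

$$|\chi(z)|\le4r,\qquad\|(zI-S)^{-1}\|=\frac1r,\qquad\|(zI-A)^{-1}\|\le\frac1{r-\delta}.$$

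Cauchy's formula over these circles and the resolvent identity give

$$\|\chi(A)\|=\Big\|\frac1{2\pi i}\oint\chi(z)(zI-A)^{-1}(A-S)(zI-S)^{-1}\,dz\Big\|\le\frac{8r\delta}{r-\delta}\le9\delta.$$

Therefore $\|V-SU\|\le10\delta\|U\|=\|U\|/25$. Since $U^TSU=0$ and $\|SU\|=\|U\|$, the number $\tau=-U^TV/\|V\|^2$ satisfies $|\tau|\le25/576<1/20$. Substituting (3.6) into (2.2) yields

$$\beta_{k+1}=cY^2(t_k-\sigma_k)(t_k-\tau),\qquad 0\le c=\frac{\omega_k\|V\|^2}{\|A^{-1}V\|^2}\le(1+\delta)^2<\frac{15}{14}.$$

Set

$$h=\frac{\beta_{k+1}}{Y(1+t_k^2)}=\frac c{P_k}\cdot\frac{(t_k-\sigma_k)(t_k-\tau)}{(1+\sigma_k^2)(1+t_k^2)}.$$

The first factor lies in $[0,10/7]$. By Lemma 2.3, the second lies in $[-7/40,21/20]$. Thus $-1/4\le h\le3/2$, whatever the steplength.

Finally, (2.3), (2.4) and (3.5) give

$$\frac{z\pi_{k+1}}{p_{k+1}}=z+\frac{\beta_{k+1}}Y\,\frac{g_k}{1+t_kg_k}=z+h\big(t_k+M_{\phi_k}(g_k)\big).$$

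This has the form required in (3.3), with

$$P_{k+1}=1+h\ge\tfrac34,\qquad\theta_k=\frac h{1+h}\in[-\tfrac13,\tfrac35],$$

$$\sigma_{k+1}=\theta_kt_k,\qquad G_{k+1}=(1-\theta_k)z+\theta_kM_{\phi_k}(g_k).$$

Since $M_{\phi_k}(g_k)=M_{\phi_k-\psi_k}(G_k)$, (3.4) implies that

$$|G_{k+1}(z)-i|\le(1-\theta_k+3|\theta_k|)|z-i|\le\tfrac73|z-i|\qquad\text{on }\Delta.$$

This completes the induction and proves (3.2). □

The flow $\dot x=-F(x)$ multiplies the residual by $e^{-TA}$ in time $T$. The next theorem shows that, for a suitable real $T$, the flow does at least as well as RMIL at all eigenvalues simultaneously.

**THEOREM 3.3.** *Suppose that Assumption 3.1 holds. For every RMIL run and every $k\ge1$, there is a real number $T_k$ such that every eigenvalue $\lambda$ of $A$ satisfies*

$$|p_k(\lambda)|\ge\exp\Big(-T_k\operatorname{Re}\lambda+\frac{T_k^2}{44k}\Big)\ge\exp\big(-11k(\operatorname{Re}\lambda)^2\big). \tag{3.7}$$

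**PROOF.** By conjugation, we may assume that $|\lambda-i|\le\delta$. All sums below run over $0\le j<k$. In the notation of Lemma 3.2, put

$$a_j=|\sin\phi_j|,\qquad E=\sum a_j^2,\qquad T_k=\sum(\sin\psi_j\cos\psi_j-\sin\phi_j\cos\phi_j).$$

These numbers do not depend on $\lambda$. Since $\psi_0=0$ and $|\sin\psi_{j+1}|\le a_j$,

$$\sum\sin^2\psi_j\le E,\qquad |T_k|\le2\sqrt{kE}. \tag{3.8}$$

First, let $w_j=g_j(\lambda)$ and $e_j=|w_j-\lambda|$. Then $e_0=0$ and $|w_j-i|\le3/250$. By (3.2) and (2.6),

$$e_{j+1}\le|w_{j+1}-M_{\psi_{j+1}}(w_{j+1})|+\tfrac35|M_{\phi_j}(w_j)-w_j|+\tfrac35e_j\le\tfrac1{25}a_j+\tfrac35e_j.$$

The triangle inequality in $\mathbb R^k$ gives $(\sum e_j^2)^{1/2}\le\frac1{25}\sqrt E+\frac35(\sum e_j^2)^{1/2}$. Hence

$$\Big(\sum e_j^2\Big)^{1/2}\le\tfrac1{10}\sqrt E. \tag{3.9}$$

Second, (3.2) gives

$$\frac{\cos^2\phi_j}{\cos^2\psi_{j+1}}=\frac{1+\theta_j^2t_j^2}{1+t_j^2}\le1-\tfrac{16}{25}a_j^2.$$

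Since $\cos\psi_0=1\ge\cos\psi_k$, it follows that

$$\sum\ln\frac{\cos\psi_j}{\cos\phi_j}\ge\sum\ln\frac{\cos\psi_{j+1}}{\cos\phi_j}\ge\tfrac8{25}E. \tag{3.10}$$

Third, by (3.1),

$$p_k(\lambda)=\prod_{j=0}^{k-1}\frac{\cos\psi_j}{\cos\phi_j}\cdot\frac{\cos\phi_j+w_j\sin\phi_j}{\cos\psi_j+w_j\sin\psi_j}.$$

Take logarithms of the moduli and apply (2.7). Using (3.8)–(3.10) and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\ln|p_k(\lambda)|+T_k\operatorname{Re}\lambda&\ge\tfrac8{25}E-\sum e_j(a_j+|\sin\psi_j|)-\tfrac1{80}\sum(a_j^2+\sin^2\psi_j)\\&\ge\Big(\frac8{25}-\frac15-\frac1{40}\Big)E\ge\frac E{11}\ge\frac{T_k^2}{44k}.\end{aligned}$$

This is the first inequality in (3.7). The second follows by minimising over $T_k$. □

**COROLLARY 3.4.** *Suppose that Assumption 3.1 holds. Let $\Lambda$ be the set of zeros of the minimal polynomial of $F_0$ with respect to $A$. The following are equivalent.*

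(a) *Some RMIL run satisfies $\inf_k\|F_k\|=0$.*

(b) *The set $\Lambda$ lies in the open right half-plane, or it lies in the open left half-plane.*

(c) *The RMIL run with $\omega_k=1$ and a suitable constant steplength converges linearly to the solution.*

*If they fail, then $\|F_k\|$ has a positive lower bound that is common to all RMIL runs and all $k$.*

**PROOF.** Let $\mathcal K=\{p(A)F_0:p\in\mathbb R[z]\}$. If (b) fails, there are $\lambda_-,\lambda_+\in\Lambda$, possibly equal, with $\operatorname{Re}\lambda_-\le0\le\operatorname{Re}\lambda_+$. Whatever the sign of $T_k$, (3.7) gives

$$\max\{|p_k(\lambda_-)|,|p_k(\lambda_+)|\}\ge1. \tag{3.11}$$

The maps $p(A)F_0\mapsto p(\lambda_\pm)$ are well defined and linear on $\mathcal K$, and hence bounded. This proves the last assertion and shows that (a) implies (b).

Suppose that $\Lambda$, which is the spectrum of $A|_{\mathcal K}$, lies in the open right half-plane. By Lyapunov's theorem, $\mathcal K$ has an inner product with $\langle Av,v\rangle\ge c\langle v,v\rangle$ for some $c>0$. For a constant steplength $s$, (2.2) gives $\|d_k+F_k\|\le|s|\,\|A\|\,\|F_k\|$, as in [4, Lemma 3.4]. Thus

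$$\|F_{k+1}-(I-sA)F_k\|\le s^2\|A\|^2\|F_k\|.$$

For small $s>0$, each step therefore contracts the new norm by a factor at most $1-cs+O(s^2)$. For the left half-plane, take $s<0$. So (b) implies (c), and clearly (c) implies (a). □

**EXAMPLE 3.5.** Let $n\ge4$ be even and let $S=\operatorname{diag}(S_1,S_2)$, where both blocks are skew-symmetric and orthogonal. Let $\mathcal U$ be the set of real matrices $A$ with $\|A-S\|<\delta$ that have eigenvalues on both sides of the imaginary axis. This set is open, and it contains

$$A_\mu=\operatorname{diag}(S_1+\mu I,\ S_2-\mu I)\qquad\text{for }0<\mu<\delta.$$

For $A\in\mathcal U$, take unit left eigenvectors $v_\pm$ for two eigenvalues on opposite sides. By (3.11), every RMIL run satisfies

$$\|F_k\|\ge\min\{|v_-^*F_0|,|v_+^*F_0|\}\qquad\text{for all }k.$$

The right-hand side is positive for all $x_0$ outside two proper affine subspaces. If $A=A_\mu$ and the two blocks of $F_0$ have equal norms, then (3.7) even gives

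$$\|F_k\|^2\ge\cosh(2\mu T_k)\|F_0\|^2\ge\|F_0\|^2.$$

Every $A\in\mathcal U$ has condition number below $251/249$, and the hypotheses of [4] hold. Moreover, $\|I+A^2\|\le2\delta+\delta^2<1/100$. So two steps of GMRES [9] reduce the residual more than a hundredfold on the same problems.

**REMARK 3.6.** We have not optimised $\delta$, but some restriction on $A$ is needed. Let $A$ be a plane rotation through an angle $\phi$ with $9\cos^2\phi\ge8$. Let $s_0$ solve $2s^2-3s\cos\phi+1=0$, and take $\omega_0=1$ and $s_1=1/s_0$. Then $\beta_1=s_0^2-s_0\cos\phi$ and $p_2(z)=1-2z\cos\phi+z^2$, so $F_2=0$. Thus RMIL residual polynomials can vanish at nonreal eigenvalues.

We turn to strongly monotone equations. After rescaling $F$ and the steplengths, we may assume that

$$\|F(x)-F(y)\|\le\|x-y\|,\qquad(F(x)-F(y))^T(x-y)\ge\kappa^{-1}\|x-y\|^2 \tag{3.12}$$

for all $x,y$. Part (a) below attains the classical minimal residual rate (compare [3]). Part (b) shows that the RMIL term cannot improve even its leading constant.

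**THEOREM 3.7.** *Let $\kappa\ge10$, $\mu=1/\kappa$ and $\nu=\sqrt{1-\mu^2}$.*

(a) *For every $F$ satisfying (3.12) and every $x_0$, some RMIL run with $\omega_k=1$ and $s_k>0$ satisfies*

$$\|F_k\|^2\le(1-\kappa^{-2})^k\|F_0\|^2\qquad\text{for all }k.$$

(b) *The map $F(x)=\begin{pmatrix}\mu&-\nu\\ \nu&\mu\end{pmatrix}x$ satisfies (3.12), and every RMIL run for it satisfies*

$$\|F_k\|^2\ge(1-\kappa^{-2}-10\kappa^{-4})^k\|F_0\|^2\qquad\text{for all }k.$$

**PROOF.** (a) Suppose that $d_k=-F_k$, and put $y(s)=F(x_k-sF_k)-F_k$. For $s>0$, (3.12) gives

$$-F_k^Ty(s)\ge\mu s\|F_k\|^2,\qquad\mu s\|F_k\|\le\|y(s)\|\le s\|F_k\|.$$

So $F_k^Ty(s)+\|y(s)\|^2$ is nonpositive at $s=\mu$ and nonnegative at $s=1/\mu$. Let $s_k\in[\mu,1/\mu]$ be a zero of this function. Then $\beta_{k+1}=0$, so $d_{k+1}=-F_{k+1}$, and

$$\|F_{k+1}\|^2=\|F_k\|^2+F_k^Ty(s_k)\le(1-\mu^2)\|F_k\|^2.$$

(b) Identify $\mathbb R^2$ with $\mathbb C$. Then $F$ is multiplication by $\lambda=\mu+i\nu$, and (3.12) is immediate. We may assume that $F_0\neq0$. We show by induction that $F_k\ne0$ and

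$$-\lambda d_k/F_k=P_k(\sigma_k+i),\qquad P_k\ge\tfrac56,\quad\sigma_k\in\mathbb R.$$

Initially, $P_0=\nu\ge0.99$ and $\sigma_0=m:=\mu/\nu\le0.101$. Put $t_k=\sigma_k-s_kP_k(1+\sigma_k^2)$. Direct substitution into Algorithm 2.1 gives

$$\frac{F_{k+1}}{F_k}=\frac{1+it_k}{1+i\sigma_k},\qquad-\frac{\lambda d_{k+1}}{F_{k+1}}=\lambda+h(t_k+i),\qquad h=\frac{\omega_kt_k(t_k-\sigma_k)}{P_k(1+\sigma_k^2)(1+t_k^2)}.$$

By Lemma 2.3, $-0.15\le h\le1.2$ and $|h|\le1.2|t_k|$. Hence $P_{k+1}=\nu+h\ge5/6$, which completes the induction.

The number $\theta=h/(\nu+h)$ satisfies $|\theta|\le0.55$ and $|\theta|\le1.44|t_k|$. Since $\sigma_{k+1}=(1-\theta)m+\theta t_k$,

$$\begin{aligned}\sigma_{k+1}^2&\le m^2+2.88m^2|t_k|+\big(1.44^2m^2+2(1.55)(1.44)m+0.55^2\big)t_k^2\\&\le m^2+2.88m^2|t_k|+0.78t_k^2\\&\le m^2+10m^4+t_k^2.\end{aligned}$$

Put $K=1+m^2+10m^4$. Then $1+\sigma_0^2\le K$ and $1+\sigma_{k+1}^2\le K(1+t_k^2)$. Therefore

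$$\frac{\|F_k\|^2}{\|F_0\|^2}=\prod_{j=0}^{k-1}\frac{1+t_j^2}{1+\sigma_j^2}\ge K^{-k}.$$

Finally, $1+m^2=\nu^{-2}$ gives $K^{-1}\ge\nu^2-10m^4\nu^4=1-\mu^2-10\mu^4$. □

Up to rounding, the best steplengths thus need $(2\kappa^2+O(1))\ln(1/\varepsilon)$ iterations in the worst case to reach $\|F_k\|\le\varepsilon\|F_0\|$. By comparison, the extragradient method has contraction factor $1-\Omega(1/\kappa)$ on the same class [11].

## 4. Comparison with other directions

We now vary $q$ in (2.2) to see how far the direction must be changed before a line search can succeed.

**THEOREM 4.1.** *Let $F(x)=Ax-b$ and let $x_0$ be arbitrary.*

(a) *If $1\le q\le2$ and $A^T=-A$, then every run satisfies $\|F_k\|\ge\|F_0\|$ for all $k$.*

(b) *If $0\le q<1$ and $A$ is nonsingular, then some run with $\omega_k=1$ for all $k$ reaches the solution in at most $2n$ steps, counting zero steps used as restarts.*

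**PROOF.** (a) Assume that $F_0\ne0$, and put

$$P_k=-\frac{F_k^Td_k}{\|F_k\|^2},\qquad H_k=-\frac{F_k^Td_k}{\|d_k\|}.$$

Then $P_0=1$ and $H_0=\|F_0\|$. Since $\|F_k\|\ge H_k$, it suffices to show that $P_k\ge\frac12$ implies $P_{k+1}\ge\frac12$ and $H_{k+1}\ge H_k$.

By skew-symmetry, $F_{k+1}^Td_k=F_k^Td_k$. With $u=-d_k/\|d_k\|$, we can therefore write

$$F_k=H_k(u+v),\qquad F_{k+1}=H_k(u+w),\qquad v,w\perp u.$$

Let $\sigma=\|v\|$, $t=\|w\|$ and $R=\sqrt{1+\sigma^2}$. Then

$$\|F_k\|=H_kR,\qquad\|d_k\|=P_kH_kR^2,\qquad F_{k+1}^T(F_{k+1}-F_k)\ge H_k^2\,t(t-\sigma).$$

Set $h=-\beta_{k+1}F_k^Td_k/\|F_{k+1}\|^2$, so that $P_{k+1}=1+h$. By Lemma 2.3,

$$h\ge-\frac{R-1}{2R}(P_kR)^{1-q}.$$

If $P_kR\ge1$, then $h\ge-\frac12$ because $q\ge1$. If $P_kR<1$, then $q\le2$ gives

$$h\ge-\frac{R-1}{2R^2P_k}\ge-\frac1{8P_k}\ge-\frac14.$$

In both cases, $P_{k+1}\ge\frac12$ and $|h|\le1+h$. Expanding (2.2) gives $\|d_{k+1}\|^2=\|F_{k+1}\|^2\big((1+h)^2+h^2t^2\big)$. Consequently,

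$$H_{k+1}^2=H_k^2\,\frac{(1+h)^2(1+t^2)}{(1+h)^2+h^2t^2}\ge H_k^2.$$

(b) We claim that, for any nonreal $\lambda$ and any $F_0\ne0$, three steplengths can be chosen so that $p_3(\lambda)=0$.

By homogeneity, assume that $\|F_0\|=1$. Put $a=F_0^TAF_0$ and $c=\|AF_0\|^2>0$, and take $s_0=s$. As $s\to+\infty$,

$$\beta_1=cs^2-as,\qquad\|F_1\|\sim\sqrt c\,s,\qquad\|d_1\|\sim cs^2.$$

By (2.3),

$$\operatorname{Im}\big(\lambda\pi_{k+1}(\lambda)\overline{p_{k+1}(\lambda)}\big)=|p_{k+1}(\lambda)|^2\operatorname{Im}\lambda+\beta_{k+1}\operatorname{Im}\big(\lambda\pi_k(\lambda)\overline{p_k(\lambda)}\big).$$

Thus $\operatorname{Im}\big(\lambda\pi_2(\lambda)\overline{p_2(\lambda)}\big)=D\operatorname{Im}\lambda$, where

$$D=|p_2(\lambda)|^2+\beta_2\big(|p_1(\lambda)|^2+\beta_1\big).$$

The denominator of $\beta_2$ does not depend on $s_1$. So, for each large $s$, $D$ is a quadratic polynomial in $s_1$ with positive leading coefficient.

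We show that $D$ takes a negative value. For a constant $K$, consider $s_1=-(s-K)/(1+\beta_1)$. Then

$$p_2(z)=1-Kz-\frac{s(s-K)}{1+\beta_1}z^2\longrightarrow1-Kz-\frac{z^2}c\qquad\text{as }s\to\infty,$$

and hence

$$\frac{F_2^T(F_2-F_1)}s\longrightarrow a-Kc-\frac{(AF_0)^TA^2F_0}{c}.$$

Fix $K$ so large that this limit is negative. Then $\beta_2\sim-c's^{-1-q}$ for some $c'>0$. Meanwhile, $p_2(\lambda)$ stays bounded and $|p_1(\lambda)|^2+\beta_1\sim(|\lambda|^2+c)s^2$. Since $q<1$, it follows that $D\to-\infty$.

For a sufficiently large $s$, the quadratic $D$ therefore has two distinct real zeros $s_1$. Now

$$\pi_2(\lambda)=p_1(\lambda)+(\beta_2-s_1\lambda)\pi_1(\lambda),\qquad\pi_1(\lambda)=1+\beta_1-s\lambda\ne0.$$

So $\pi_2(\lambda)=0$ forces $s_1\operatorname{Im}\lambda=\operatorname{Im}(p_1(\lambda)/\pi_1(\lambda))$, which holds for only one value of $s_1$. Choose a zero of $D$ at which $\pi_2(\lambda)\ne0$. Then $s_2=p_2(\lambda)/(\lambda\pi_2(\lambda))$ is real and gives $p_3(\lambda)=0$. This proves the claim.

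Now consider the minimal polynomial of $F_0$, which has degree at most $n$. A real zero $\lambda$ is nonzero, and one step of length $1/\lambda$ lowers the degree by one. For a pair of nonreal zeros, the three steps above lower the degree by at least two. In either case, restart with a zero step and repeat with the new residual. The degree reaches zero within $2n$ steps. □

Part (b) is an existence statement, since its steplengths depend on the eigenvalues. It shows that the failure of RMIL is caused by its denominator, and is not shared by all two-term directions.

Fang and Ni use that denominator to justify omitting a term in $\|d_k\|^2$ from (2.1). We finish by showing that $0<q<1$ is enough for this purpose, whereas $q=0$ is not.

**PROPOSITION 4.2.** *Run Algorithm 2.1 with $\omega_k=1$ and the line search (2.1). Suppose that $\Omega=\{x:f(x)\le f(x_0)+\eta\}$ is bounded and that $F$ is Lipschitz on a neighbourhood of $\Omega$. If $0<q<1$, then (1.2) holds. If $q=0$, then (1.2) can fail for admissible initial trial steplengths, even for $F(x)=x$ on $\mathbb R$.*

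**PROOF.** The proofs of [4, Lemmas 2.3, 3.2 and 3.3] do not use the form of $d_k$. They give

$$f(x_k)\le C_k\le f(x_0)+\sum_{j<k}\eta_j,\qquad x_k\in\Omega,\qquad s_k^2f(x_k)\to0.$$

*Case 1.* Let $0<q<1$ and suppose that $\liminf\|F_k\|>0$. Then $s_k\to0$. Since $\{F_k\}$ is bounded, there is a constant $B$ such that, for large $k$,

$$\|d_{k+1}+F_{k+1}\|\le B\|F_{k+1}-F_k\|\,\|d_k\|^{1-q}. \tag{4.1}$$

As $1-q<1$, this shows that $\{d_k\}$ is bounded. Hence $F_{k+1}-F_k\to0$, and (4.1) gives $d_k+F_k\to0$.

We conclude as in [4]. For large $k$, both trial steplengths $\pm\alpha$ with $\alpha=|s_k|/\rho$ were rejected, so

$$f(x_k\pm\alpha d_k)-f(x_k)>-\gamma\alpha^2f(x_k).$$

Divide by $\alpha$ and pass to the limit along a subsequence with $x_k\to x^*$. This gives $\mp F(x^*)^TJ(x^*)F(x^*)\ge0$ for both signs, which proves (1.2).

*Case 2.* Let $q=0$, $F(x)=x$ and $x_0=1$. As in [4, Section 4], take $\rho=\frac12$, $\gamma=10^{-4}$, $\eta_k=(1+k)^{-2}$ and $[\alpha_{\min},\alpha_{\max}]\supset[1,2]$.

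Suppose that $x_j=(-1)^j$ for $j\le k$. Then $\beta_j=2$ for $1\le j\le k$, so

$$d_k=-\frac{2^{k+1}+(-1)^k}3,\qquad|d_k|\ge\max\Big\{1,\frac{k+1}2\Big\}.$$

Start the search at $\alpha=2^l/|d_k|\in[1,2]$, where $l\ge1$ is an integer. Down to $\alpha=2/|d_k|$, the trial points are $x_k\pm2^l,\ldots,x_k\pm2$. All of them except $-x_k$ have $f\ge9/2>1/2+\pi^2/6$, and are rejected. The point $-x_k$ is accepted because $C_k\ge\frac12$ and $2\gamma/d_k^2\le\eta_k$. By induction, $x_k=(-1)^k$ for all $k$, and both alternatives in (1.2) fail. □

Within the family (2.2), the exponents $0<q<1$ are therefore exactly those for which the line search (2.1) guarantees (1.2) and every nonsingular linear system can be solved by some steplengths.
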